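# Structure-preserving reverse AD for ML-family languages: the cost of leaving sign(0) undefined

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucatelli Nunes and Vákár prove dual numbers automatic differentiation (AD) correct for a pure call-by-value language with recursive types, by treating it as a structure-preserving macro. We ask how fast any such macro can compute gradients, when real arithmetic is exact and has unit cost, and every real number is a constant of the language. The answer depends on whether sign(0) is defined.

In their main semantics, primitives are differentiable and sign(0) is undefined. There we prove that every such macro has overhead $\Omega(n)$ on some programs with $n$ inputs, even if it may be run many times and need only be correct almost everywhere. Forward mode is therefore optimal.

In their piecewise analytic semantics with a total sign test, we construct a one-pass macro that is correct almost everywhere and has logarithmic overhead. A variant with a checking pass reproduces standard AD at every input and has logarithmic overhead almost everywhere. For one-pass macros that treat constants uniformly, correctness at every input still forces overhead $\Omega(n)$, and correctness almost everywhere forces $\Omega(\log n/\log\log n)$.

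## Introduction

***Structure-preserving AD.*** The simplest way to differentiate a program is to replace its real numbers by a richer type, replace each primitive accordingly, and leave everything else alone. Programmers call this operator overloading. Categorically, it is a structure-preserving functor out of the syntax. Lucatelli Nunes and Vákár [11] use this description to prove forward and reverse AD correct in the presence of higher-order functions, partiality and recursive types.

***The efficiency question.*** Their reverse mode uses an abstract type **vect** of cotangents. For an efficient implementation they refer to Smeding and Vákár [19], who pass a supply of fresh identifiers through the program. That changes the translation of function types and sequencing, so the efficient transformation is no longer structure preserving in the above sense. Could a better implementation of **vect**, or a different macro altogether, avoid this change?

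***Our contributions.*** We show that the two semantics of [11] give exponentially different answers. In the table, $n$ is the number of inputs and $T$ is the running time of the source program. A *pass* is one execution of the transformed program, and *overhead* is the cost of the gradient divided by $T+n$.

| sign(0) | Agrees with standard AD | Passes | Overhead | Theorem |
|---|---|---|---|---|
| undefined | everywhere, or almost everywhere | any number | $\Theta(n)$ | 5.1 |
| defined | everywhere | one | $\Theta(n)$ | 7.1 |
| defined | almost everywhere | one | $O(\log(T+n))$ and $\Omega(\log n/\log\log n)$ | 6.1, 7.2 |
| defined | everywhere | two, at almost every input | $O(\log(T+n))$ at almost every input | 6.1 |

The lower bounds hold already for programs with $T=O(n)$. Those in the second and third rows assume that constants are translated uniformly, as they are in [11]. The upper bounds assume that partial derivatives of primitives take constant time.

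***Why this matters and where the difficulty lies.*** Leaving sign(0) undefined looks like a harmless way to keep programs differentiable. Our results give it a price. Over the primitives $+,-,*$, it is the only difference between the two semantics, and it changes the attainable overhead from logarithmic to linear.

It is well known that particular naive implementations are slow. A lower bound has to handle all implementations, including those that use closures, inspect primal values, or pack large amounts of data into one real number. Indeed, the efficient macro of Section 6 works by inspecting primal values.

***Prerequisites.*** We use elementary dimension theory of complex varieties and four standard facts.

- **(F1)** If $s<n$, a differentiable map from an open subset of $\mathbb R^s$ to $\mathbb R^n$ has null image. This follows from [17, Lemma 7.25].
- **(F2)** If $s<n$, no continuous map from a nonempty open subset of $\mathbb R^n$ to $\mathbb R^s$ is injective (invariance of domain).
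- **(F3)** A nonzero analytic function on a connected open subset of $\mathbb R^d$ has a null zero set.
- **(F4)** Take $j+l$ polynomial equations on $\mathbb C^j\times\mathbb C^l$, the $i$-th having degrees at most $(d_i,d_i')$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $\alpha^j\beta^l$ in $\prod_i(d_i\alpha+d_i'\beta)$. This is the multihomogeneous Bézout bound [13].

***Convention.*** "Null" and "almost every" refer to Lebesgue measure. A set that is not null need not be measurable. Section numbers for [11] refer to its arXiv version.

## 1 Key ideas

### Sharing cannot be seen

Compute $y=a_1x_1+\dots+a_nx_n$, and then repeat $y\leftarrow(y+y)-y$ a total of $m$ times. A pure implementation cannot see that the three occurrences of $y$ are one object. It behaves as it would on a ternary tree with $3^m$ separate leaves.

In that tree, any subtree could have had other coefficients. If sign(0) is undefined, a small change of coefficients changes no branch, so it must reach the output through arithmetic. This takes $n$ real numbers from every subtree. Averaging over subtrees gives the following.

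**Theorem 1.1** (special case of Theorem 5.1). *Take the primitives $+,-,*$ and leave sign(0) undefined. Every structure-preserving macro that computes gradients almost everywhere needs $\Omega(n^2)$ steps on some straight-line programs of size $O(n)$.*

### Sharing can be guessed

A total sign test decides equality of reals. At almost every input, two intermediate results with equal values have equal gradients. We can therefore use the primal values in place of fresh identifiers.

**Theorem 1.2** (special case of Theorem 6.1). *With the same primitives and a total sign test, a structure-preserving macro computes gradients almost everywhere in $O((T+n)\log(T+n))$ steps.*

### Gradients have to be routed

The gradient of $\sum_i a_ix_{\pi(i)}$ is a permutation of $a$. Counting branches does not bound the cost of producing it, since arithmetic can also route numbers. We use Bézout's theorem to bound how many permutations one sequence of arithmetic operations can realise.

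## 2 Overview

Section 3 defines macros and their cost. Section 4 compares a run on a shared program with the run on its unfolding. Section 5 uses this comparison to prove the linear lower bound. Section 6 constructs the efficient macros, and Section 7 proves the two lower bounds for one pass with a total sign test.

## 3 Macros, drivers and their cost

This section fixes the class of algorithms to which our bounds apply.

### 3.1 The language and its two semantics

The source language is that of [11, §§5.1, 9.1]. It is pure and call-by-value, with sums, products, functions, recursion and recursive types. Its type **real** has a constant for every $c\in\mathbb R$, a test **sign**, and finitely many primitives including $+,-,*$.

The target language is the same, possibly with finitely many further primitives. The type **vect** has to be implemented in it. We consider two semantics.

- In the **open semantics** [11, §6], each primitive is differentiable on an open domain, and sign(0) is undefined.
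- In the **PAP semantics** [11, §10], sign is total and tests $y\le0$. The domain of each primitive is a countable disjoint union of *pieces*
$$\{y\in U_j: g_{j,1}(y)\ge0,\dots,g_{j,l_j}(y)\ge0\}.$$
On the $j$-th piece the primitive equals $f_j$. Here $U_j$ is open, and $f_j$ and the $g_{j,i}$ are analytic on $U_j$. We fix one such representation of each primitive.

### 3.2 Gradient methods

**Definition 3.1** (Macro). A *macro* $\mathcal M$ consists of

- a closed target type $A$;
- a closed value $\gamma(c):A$ for each $c\in\mathbb R$;
- a closed program $A^r\to A$ for each $r$-ary source primitive, and a closed program $A\to\mathbf 1\sqcup\mathbf 1$ for sign.

We call these programs its *routines*. The translation $\mathcal M(t)$ replaces **real**, the constants, the primitives and sign by these data, and preserves all other constructs. The macro is *uniform* if $\gamma(c)=v[c/z]$ for a single value $z:\mathbf{real}\vdash v:A$.

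These are the data that determine a structure-preserving functor in [11, §9.3]. In general, $\gamma$ need not even be measurable. The macro $\mathcal D$ of [11] is uniform, with $\gamma(c)=\langle c,0\rangle$.

**Definition 3.2** (Method). A *method* is a macro together with a target program called the *driver*. To differentiate $t:\mathbf{real}^n\to\mathbf{real}$, the driver receives $x\in\mathbb R^n$. It may repeatedly submit a tuple $X\in A^n$ and receive $\mathcal M(t)(X)$. Each such call is a *pass*, and may depend on the results of earlier passes. The driver has no other access to $t$, and routines cannot start passes. Finally, the driver outputs $n$ reals.

A *linear term* is a straight-line program built from products $c*x_i$ using $+$, $-$ and let-bindings. Our lower bounds assume correctness only on linear terms. A method is *almost everywhere correct* on them if, for each linear term, it terminates with the gradient at almost every $x$. It is *everywhere correct* on them if it does so at every $x$.

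### 3.3 The cost model

Routines and drivers run on a deterministic machine with finite control, finitely many pointer registers, and a heap of immutable cells. A cell holds either a real number, or a tag from a finite set and a bounded number of pointers. One *step* can

- allocate a record or a real literal;
- copy a pointer, or load a field of a record;
- make a two-way branch on a tag or on the sign of a real cell;
- apply a primitive to real cells and allocate the result;
- output the content of a real cell (in the driver).

The machine cannot update cells or compare pointers. A routine starts with access to its arguments only.

This is the usual environment machine for a pure call-by-value language, with closures, environments and stack frames stored as records. Each occurrence of $\gamma(c)$ is allocated as a finite tree of cells. Any code inside it is stored as a syntax tree whose real literals are real cells.

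A *read* is a use of a real cell as an operand of a primitive, a sign test or an output. Each step makes boundedly many reads.

We write $T$ for the number of reduction steps of $t$ at $x$. Reductions that the macro leaves unchanged cost one unit in both $t$ and $\mathcal M(t)$. Our lower bounds do not count them.

### 3.4 Stable runs

Suppose that a run depends on $\theta\in\mathbb R^d$ through its input and literal cells, each of which holds a coordinate of $\theta$ or a fixed number. Its *history* is its sequence of branch outcomes. In the PAP semantics the history also records the piece used at each primitive step. Call $\theta$ *stable* if the run terminates with the same history throughout a neighbourhood of $\theta$.

The following is a form of a familiar observation; compare [10, 12].

**Lemma 3.3** (Stability).

1. *In the open semantics, every $\theta$ at which the run terminates is stable. Cell contents are differentiable near it.*
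2. *In the PAP semantics, almost every $\theta$ at which the run terminates is stable. Cell contents are analytic near each stable $\theta$.*

*Proof.* For (1), a terminating run depends on finitely many strict inequalities and memberships in open domains. By induction along the run, the quantities involved are differentiable near $\theta$, so these conditions persist.

For (2), there are countably many finite histories. Fix one, and replace each primitive step by the function $f_j$ that it names. All cell contents become analytic functions on an open set $V$. The parameters with this history are cut out of $V$ by finitely many conditions $h\ge0$ or $h>0$, with $h$ analytic.

By (F3), the points where some $h$ vanishes without vanishing on a neighbourhood form a null set. At every other point with this history, all the conditions persist nearby. ∎

## 4 Unfolding a run

We now make precise that sharing is invisible. This section applies to both semantics.

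For $a\in\mathbb R^n$, put $L_a=a_1*x_1+\dots+a_n*x_n$, with a fixed bracketing. For $m\ge1$, let $S_m(a)$ be the linear term
$$y_0=L_a,\qquad y_j=(y_{j-1}+y_{j-1})-y_{j-1}\quad(1\le j\le m),$$
with result $y_m$. It has size $O(n+m)$ and gradient $a$.

Let $\Sigma=\{1,2,3\}$. Write $\varepsilon$ for the empty word, and $w\preceq p$ if $w$ is a prefix of $p$. The *unfolding* $U(a)$ has a variable for each word of length at most $m$:
$$y_p=L_a\quad(|p|=m),\qquad y_p=(y_{p1}+y_{p2})-y_{p3}\quad(|p|<m).$$
Its result is $y_\varepsilon$.

Obtain $U(a;w,b)$ from $U(a)$ by using $L_b$ at every leaf $p\succeq w$. Then $y_w$ has gradient $b$, so
$$\nabla U(a;w,b)=a\pm(b-a).\tag{4.1}$$
The sign depends only on the parity of the number of 3s in $w$.

Fix a method and a terminating run $\rho$ on $S_m(a)$ at $x$. Give each step $s$ a *depth* $d(s)$. It is $m-j$ if $s$ belongs to the computation of $y_j$ in some pass, and $0$ if $s$ belongs to the driver. In particular, allocating the values $\gamma(a_i)$ has depth $m$.

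Call a map $\Sigma^d\to\Sigma^{d'}$ *simple* if it has the form $p\mapsto pq$ or $p\mapsto q$ for a fixed word $q$. Simple maps are closed under composition.

**Lemma 4.1** (Unfolding). *The run $\hat\rho$ on $U(a)$ at $x$ consists of steps $(s,p)$, for $s$ in $\rho$ and $p\in\Sigma^{d(s)}$. The step $(s,p)$ executes the same instruction as $s$, on the same tags and numbers.*

*Suppose that an operand of $s$ points to the cell allocated by $s'$. Then there is a simple map $\varphi$ such that, for every $p$, this operand of $(s,p)$ points to the cell allocated by $(s',\varphi(p))$.*

*Proof.* A routine call depends only on the cells reachable from its arguments, and these never change. Within each pass, we may therefore execute corresponding calls at the same depth in lockstep.

We induct along $\rho$. The invariant is that every pointer held at depth $d$ has a simple map on $\Sigma^d$ as in the statement. This covers pointers in registers, in variables, and in fields of cells allocated at that depth.

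- A pointer to a new cell has the identity map.
- Copying or storing a pointer keeps its map.
- Loading a field composes the map of the field with that of the pointer to its cell.
- Using $y_{j-1}$ in the $i$-th position of the expression for $y_j$ precomposes its map with $p\mapsto pi$.
- Passing the driver's tuple to $L_a$ precomposes with $p\mapsto\varepsilon$.
- Returning $y_m$ to the driver keeps its map.

Thus the invariant is preserved. All copies of a cell have the same tag or number, and branches depend on nothing else. So all copies of a step behave alike. ∎

Let $1\le|w|\le m$. A step $(s,p)$ is *inside* $w$ if $w\preceq p$, and *outside* $w$ otherwise. All driver steps are outside. Let $B(w)$ be the set of real cells of $\hat\rho$ that are allocated inside $w$ and read outside $w$.

**Lemma 4.2** (Averaging). *If $\rho$ makes $N$ reads, then*
$$\sum_{1\le|w|\le m}3^{-|w|}\,|B(w)|\le N/2.$$
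*In particular, if $|B(w)|\ge n$ for every $w$, then $N\ge2nm$.*

*Proof.* Fix one read of $\rho$, at depth $d$ and with map $\varphi$. We show that its copies together contribute at most $\sum_{i\ge1}3^{-i}=1/2$ to the sum.

If $\varphi(p)=q$, all copies read one cell. That cell is inside $w$ only if $w\preceq q$, which allows at most one $w$ of each length.

Suppose that $\varphi(p)=pq$. The copy at $p$ contributes to $B(w)$ only if $w\preceq pq$ and $w\not\preceq p$. Then $w=pq'$ for a nonempty prefix $q'$ of $q$. The word $w$ determines $p$, so the read contributes at most one cell to $B(w)$. For each length $i$ of $q'$ there are $3^d$ such words, each of weight $3^{-d-i}$. Their total weight is $3^{-i}$.

For the last assertion, note that the words of each length have total weight 1. ∎

## 5 Linear overhead when sign(0) is undefined

**Theorem 5.1** (Linear lower bound). *In the open semantics, take any method that is almost everywhere correct on linear terms, with any number of passes. For all $n,m\ge1$ and almost every $a\in\mathbb R^n$, every terminating run on $S_m(a)$ makes at least $2nm$ reads. If the macro is uniform, this holds for every $a$.*

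The proof has three steps:

- we show that terminating runs are never wrong;
- we find constants whose translations can be perturbed;
- we show that $|B(w)|\ge n$ and apply Lemma 4.2.

**Lemma 5.2.** *Under the hypotheses of Theorem 5.1, every terminating run on a linear term outputs its gradient.*

*Proof.* By Lemma 3.3(1), the output is defined and continuous near the given input. It equals the constant gradient almost everywhere on that neighbourhood, hence throughout it. ∎

The *shape* of a closed value is its tree of cells with the real numbers erased. There are countably many shapes. So the closed values of type $A$ form a countable disjoint union of Euclidean spaces, which is second countable. Call $c\in\mathbb R$ *typical* if $\gamma^{-1}(O)$ is not null for any open neighbourhood $O$ of $\gamma(c)$.

**Lemma 5.3.** *Almost every real is typical. For a uniform macro, every real is typical.*

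*Proof.* Fix a countable base of open sets. Every atypical $c$ lies in a null set $\gamma^{-1}(O)$ with $O$ basic, and there are countably many such sets. For a uniform macro, $\gamma$ is continuous. ∎

*Proof of Theorem 5.1.* Let all coordinates of $a$ be typical. Take a terminating run at $x$, its unfolding $\hat\rho$, and a word $w$ with $1\le|w|\le m$.

At every leaf inside $w$, and in every pass, replace $\gamma(a_i)$ by a value $u_i$ of the same shape. By Lemma 3.3(1), there are open neighbourhoods $O_i$ of $\gamma(a_i)$ such that the run takes the same steps for all $u\in O_1\times\dots\times O_n$. Its pointers are then unchanged as well. Let $\Phi(u)\in\mathbb R^{B(w)}$ list the contents of the cells in $B(w)$.

The arithmetic steps outside $w$ form a straight-line computation. Its only varying inputs are the cells of $B(w)$. Hence the output is $\Psi(\Phi(u))$, where $\Psi$ is a differentiable map from an open subset of $\mathbb R^{B(w)}$ to $\mathbb R^n$.

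Put $E=\prod_i\gamma^{-1}(O_i)$. No factor is null, so $E$ is not null, by Fubini's theorem applied to any measurable superset.

For $b\in E$, the choice $u_i=\gamma(b_i)$ gives exactly the run on the linear term $U(a;w,b)$. By Lemma 5.2 and (4.1), its output is $a\pm(b-a)$. So the image of $\Psi$ is not null, and (F1) gives $|B(w)|\ge n$. Lemma 4.2 completes the proof. ∎

For $m\ge n$, this is overhead $\Omega(n)$. It is attained by $n$ passes of forward mode. It is also attained by one pass of $\mathcal D$ with **vect** implemented as lists. Both take $O(n(T+n))$ steps when partial derivatives of primitives take constant time.

**Remark 5.4.** Only reads were counted. The theorem therefore stands even if all work on tags, pointers and closures is free.

## 6 Logarithmic overhead when sign(0) is defined

We now work in the PAP semantics. We assume that each source primitive has constant-time target programs $\partial_i\mathrm{op}$ that compute $\partial_if_j$ on its $j$-th piece.

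For $x$ in the domain of $t$, let $g_t(x)$ be the vector computed by the standard macro $\mathcal D$ from the seeds $e_1,\dots,e_n$. It is the gradient at almost every point of the domain [11, §10]. This also follows from Lemma 3.3(2) and the chain rule.

**Theorem 6.1** (Efficient macros). *Under these assumptions there are two methods with uniform macros such that, for every source program $t:\mathbf{real}^n\to\mathbf{real}$ with $n\ge1$, the following hold on the domain of $t$.*

1. *The first makes one pass and takes $O((T+n)\log(T+n))$ steps at every $x$. It returns $g_t(x)$ at almost every $x$.*
2. *The second returns $g_t(x)$ at every $x$. Unless $x_1$ lies in a countable set depending on $t$, it makes two passes and takes $O((T+n)\log(T+n))$ steps.*

The program $t$ may use every feature of the language.

### 6.1 Primal values as identifiers

A value of the recursive type $A$ is either a *passive* real number or a *node*. A node $\nu$ has a value $v_\nu$, an integer height $h_\nu$, and a list of *children*. Each child is a node paired with a real coefficient.

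Constants are passive. The driver turns $x_i$ into an *input node* with value $x_i$, height $-i$ and no children. The routine for sign tests the value of its argument.

The routine for a primitive applies it to the values of the operands. If all operands are passive, so is the result. Otherwise the result is a node. Its children are the operands that are nodes, with the corresponding values of $\partial_i\mathrm{op}$ as coefficients. Its height is the least positive integer exceeding all their heights.

A pass takes $O(T+n)$ steps and follows the control flow of $t$. Define $g(\nu)=e_i$ for the $i$-th input node, and $g(\nu)=\sum c\,g(\nu')$ over the children $(c,\nu')$ otherwise. Then $g_t(x)$ is $g$ of the result, or $0$ if the result is passive.

Give each node the *key* $(h_\nu,v_\nu)$, ordered lexicographically. The total tests $\mathrm{sign}(u-v)$ and $\mathrm{sign}(v-u)$ decide whether $u<v$, $u=v$ or $u>v$. So the driver can maintain a persistent balanced search tree that maps keys to pairs of a weight and a node.

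To *add* $(\lambda,\nu)$ to the tree, insert it if the key of $\nu$ is absent. Otherwise increase the stored weight by $\lambda$ and keep the stored node. After the pass, the driver performs the following *sweep*.

1. Add all input nodes with weight 0. If the result is a node, add it with weight 1.
2. While the largest key has positive height, remove its entry $(\lambda,\nu)$, and add $(\lambda c,\nu')$ for each child $(c,\nu')$ of $\nu$.
3. Output the weights of the input nodes.

*Proof of Theorem 6.1(1).* Children are lower than their parents, so the removed keys strictly decrease. Hence there are at most $T$ removals. This gives the time bound at every input.

Suppose that nodes with equal keys have equal $g$. Then step 2 preserves the sum of $\lambda g(\nu)$ over the tree. This sum starts as $g_t(x)$ and ends as the output.

It remains to show that the supposition holds almost everywhere. By Lemma 3.3(2), countably many open sets cover almost all of the domain of $t$, with the history of $t$ constant on each. On such a set every $v_\nu$ is analytic in $x$, and $\nabla v_\nu=g(\nu)$. For two nodes $\nu,\nu'$, the set
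$$\{x: v_\nu(x)=v_{\nu'}(x),\ \nabla v_\nu(x)\ne\nabla v_{\nu'}(x)\}$$
is a hypersurface by the implicit function theorem, and so is null. There are countably many such sets. ∎

Apart from heights, this method identifies nodes using only numbers that the source program computes anyway. It does make errors. For example, on $x_1*x_1+x_2*x_2$ at $x_1=x_2\ne0$, it merges the two squares.

### 6.2 Checking the answer in a second pass

To obtain keys that can be checked, we write the expression of each node as a word of real numbers.

- The $i$-th input has the word $(0,i)$.
- A passive operand with value $c$ has the word $(-1,c)$.
- Any other node has a positive integer code for its primitive, followed by the words of its operands.

Such a word parses uniquely. Put $\xi=x_1$, and give a word $c_0\cdots c_{l-1}$ the Karp–Rabin *fingerprint* $(\sum_jc_j\xi^j,\ \xi^l)$; see [8]. Concatenation sends fingerprints $(f,p)$ and $(f',p')$ to $(f+pf',pp')$.

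Each node now carries $\xi$ and its fingerprint, which takes constant time to compute. The word itself is not stored. The key of a node is its height followed by its fingerprint. Its *signature* is its list of children, with each child node replaced by its key.

*Proof of Theorem 6.1(2).* The driver makes a pass and a sweep with these keys. It records a search tree $\Theta$ that maps each removed key to the signature of the removed node.

It then makes a second pass, with $\Theta$ attached to the input nodes. Every new node inherits $\Theta$ from a child. Input nodes are marked *verified*. Another node is verified if its children are verified and $\Theta$ maps its key to its signature. This costs $O(\log(T+n))$ per operation.

If the result is passive or verified, the driver returns the answer of the sweep. Otherwise it makes $n$ passes of forward mode. A single macro serves all these passes: each node also carries one ordinary tangent, and the table is empty except in the second pass.

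*The answer is always $g_t(x)$.* This is clear for a passive result and for the forward passes. Otherwise, define $G$ on keys by induction on height. It is $e_i$ at the key of the $i$-th input, and
$$G(\kappa)=\sum_{(c,\kappa')\in\Theta(\kappa)}c\,G(\kappa')$$
at each removed key. This is well defined, because every added key of positive height is eventually removed.

The sweep preserves the sum of $\lambda G(\kappa)$ over the tree, so it returns $G$ at the key of the result. By induction, each verified node $\nu$ with key $\kappa$ has $g(\nu)=G(\kappa)$. The two passes produce the same keys, so a verified result certifies the answer.

*Verification succeeds outside a countable set.* Passive values lie in the closure of the finitely many constants of $t$ under the primitives. This set is countable, so it generates a countable field $K$ containing all letters of all words.

Suppose that $x_1$ is transcendental over $K$. Then equal fingerprints imply equal words, and hence equal signatures. Descending from the result, every reachable non-input node therefore has its key in $\Theta$, with the matching signature. So the result is verified. ∎

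**Remark 6.2** (The role of the constants). Theorem 5.1 needs some hypothesis on constants. If there were only countably many, a non-uniform macro could give each an integer code. It could then number expressions with a pairing function and use these numbers in the keys. The sweep could compare integers through $\mathrm{sign}(u-v\pm\frac12)$, even in the open semantics.

For uniform macros, rational constants suffice for Theorem 5.1. In its proof, the output equals $a\pm(b-a)$ for all rational $b$ near $a$, and hence for all real $b$ near $a$ by continuity.

## 7 The limits of one pass

We show that Theorem 6.1(1) is close to the best possible. Throughout this section, we work in the PAP semantics with a uniform macro and a driver that makes one pass.

Call a cell *old* if the driver allocates it before the pass. Old cells do not depend on the source program. By immutability, they point only to old cells.

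### 7.1 Correctness at every input

**Theorem 7.1.** *Suppose that a uniform one-pass method is everywhere correct on linear terms. Then, for all $n,m\ge1$ and almost every $(a,x)$, its run on $S_m(a)$ at $x$ makes at least $2nm$ reads.*

*Proof.* By Lemma 3.3(2), we may assume that $(a,x)$ is stable. By Lemma 4.2, it suffices to rule out $|B(w)|<n$.

For $b$ in a neighbourhood of $a$, the runs on $S_m(b)$ at $x$ take the same steps. Their unfoldings therefore have the same steps, the same pointers and the same set $B(w)$. The contents of $B(w)$ depend continuously on $b$. If $|B(w)|<n$, then (F2) gives $b\ne b'$ in this neighbourhood with identical contents.

Now run the method on $U(b;w,b')$. We claim that it again takes the same steps, with cells inside $w$ as in the run on $U(b')$, and cells outside $w$ as in the run on $U(b)$. This follows by induction along the run.

- Since there is only one pass, a step inside $w$ can reach only old cells and cells allocated inside $w$. The old cells are the same for $b$ and $b'$.
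- A step outside $w$ reads only cells allocated outside $w$ and cells of $B(w)$. The latter have the same contents for $b$ and $b'$.

The output is therefore that for $U(b)$, namely $b$. By (4.1), the gradient is $b\pm(b'-b)\ne b$. This contradicts correctness at $x$. ∎

### 7.2 Correctness almost everywhere

For a permutation $\pi$, put $L_{a,\pi}=a_1*x_{\pi(1)}+\dots+a_n*x_{\pi(n)}$. Its gradient is $P_\pi a$, where $P_\pi$ is the matrix of $\pi$.

**Theorem 7.2.** *Suppose that a uniform one-pass method is almost everywhere correct on linear terms. Then there is $\delta>0$ such that, for every sufficiently large $n$, some permutation $\pi$ has the following property. For almost every $(a,x)$, the run on $L_{a,\pi}$ at $x$ takes at least $\delta n\log n/\log\log n$ steps.*

We first count the permutations that one network can realise. A *linear network* is a finite directed acyclic multigraph with $n$ designated sources, which have no incoming edges, and $n$ designated outputs.

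Assign a weight $z_\eta$ to each edge $\eta$, and put a vector $u$ on the sources. Give every other vertex the sum of $z_\eta$ times the value at the tail of $\eta$, over its incoming edges. The outputs then hold $M(z)u$ for a matrix $M(z)$.

**Proposition 7.3** (Permutations in a linear network). *Let $n\ge2$ and $k=\lceil\log_2n\rceil$. For a linear network with $E$ edges, at most $(2ek)^E$ permutation matrices have the form $M(z)$ with $z\in\mathbb C^E$. In particular, realising all of them requires $\Omega(n\log n/\log\log n)$ edges, whatever the depth.*

*Proof.* The case $E=0$ is trivial, so assume $E\ge1$. Let $u^1,\dots,u^k\in\{0,1\}^n$ list the binary digits of $0,\dots,n-1$. Put
$$F(z)=(M(z)u^1,\dots,M(z)u^k)\in\mathbb C^{kn}.$$
Distinct permutation matrices give distinct values of $F$ in $\{0,1\}^{kn}$.

Let $Z\subseteq\mathbb C^E$ be defined by the equations $F_i^2-F_i=0$ for all $i$. The map $F$ takes finitely many values on $Z$, so it is constant on each irreducible component. It therefore suffices to count components. Let $c_j$ be the number of codimension $j$. Clearly $c_0\le1$.

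Fix $j\ge1$. A general affine subspace $\Lambda$ of dimension $j$ meets each component of codimension $j$ in a finite nonempty set that avoids all other components. So $Z\cap\Lambda$ has at least $c_j$ isolated points.

These points remain isolated on $\Lambda$ if we replace the equations by $j$ general linear combinations of them. To see this, choose the combinations one at a time. At each stage, consider the positive-dimensional components of the current zero set that pass through one of the points. On each of them some original equation is not identically zero, because that point is isolated in $Z\cap\Lambda$. A general next combination therefore lowers the dimension of each of them.

Now introduce $kE$ unknowns $q_{l,\eta}$, standing for the contribution of the edge $\eta$ on the input $u^l$. Every vertex value is an affine function of $q$. We obtain a system on $\Lambda\times\mathbb C^{kE}$ with two kinds of equations:

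- the $kE$ equations $q_{l,\eta}=z_\eta\cdot(\text{value at the tail of }\eta\text{ on input }u^l)$, of degrees at most $(1,1)$;
- the $j$ chosen combinations, written in terms of $q$, of degrees at most $(0,2)$.

By acyclicity, the first kind determines $q$ as a polynomial function of $z$. So the system has at least $c_j$ isolated solutions. By (F4),
$$c_j\le[\alpha^j\beta^{kE}]\,(\alpha+\beta)^{kE}(2\beta)^j=2^j\binom{kE}{j}.$$
Summing over $j$ gives
$$\sum_{j=0}^Ec_j\le2^E\sum_{j=0}^E\binom{kE}{j}\le(2ek)^E.\qquad∎$$

*Proof of Theorem 7.2.* Let $r$ bound the arities of the target primitives. Suppose that, for every $\pi$, the run takes at most $C$ steps on a set of pairs $(a,x)$ that is not null.

By Lemma 3.3(2), each $\pi$ has an open box of such pairs on which the history is constant and all cell contents are analytic. For each $a$, the output is $P_\pi a$ at almost every $x$. By continuity, it is $P_\pi a$ throughout the box. Its Jacobian with respect to $a$ is therefore $P_\pi$.

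Associate with $\pi$ the sequence of branch outcomes on its box, forgetting the pieces. There are fewer than $2^{C+1}$ such sequences. Each determines the sequence of instructions, because $L_{a,\pi}$ calls the same routines in the same order for every $\pi$.

The sequence also determines whether each pointer is to an old cell and, if it is not, which step allocated its target. Indeed, $\pi$ affects only which old pointers are passed to the routines, and loading a field of an old cell gives another old pointer.

We can thus build a linear network from the sequence alone.

- Its $i$-th source represents the cells of $\gamma(a_i)$ into which $a_i$ is substituted.
- Its other vertices are the results of primitive steps taken after the pass begins.
- There is an edge for each operand of such a step that is represented by a vertex.

This network has at most $rC$ edges. All remaining real cells are old cells or fixed literals, so their derivatives with respect to $a$ vanish. Since $P_\pi$ has no zero row, the output cells are vertices.

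Weight each edge by the corresponding partial derivative of the analytic piece in use, at one point of the box. The chain rule gives $M(z)=P_\pi$. By Proposition 7.3,
$$n!\le2^{C+1}\bigl(2e\lceil\log_2n\rceil\bigr)^{rC}.$$
Hence $C=\Omega(n\log n/\log\log n)$. For any smaller $C$, some $\pi$ violates our supposition, which is the assertion. ∎

## 8 Related Work

The language, both semantics and the description of AD as a structure-preserving functor are those of Lucatelli Nunes and Vákár [11]. Their paper proves correctness and makes no claim that a macro is efficient. PAP functions are due to Lee et al. [10]. Mazza and Pagani [12] and Huot et al. [7] prove almost everywhere correctness for higher-order recursive programs. In these works the exceptional null set accommodates conditionals and nonsmooth primitives. Theorems 6.1 and 7.1 show that it can also reduce the cost on programs that have neither.

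The closest work on efficiency is that of Smeding and Vákár [19] and Krawiec et al. [9]. Smeding and Vákár explain the exponential cost of the naive algorithm with a chain of doublings, of which $S_m(a)$ is a variant. They reach logarithmic overhead with fresh identifiers, and constant overhead with mutable arrays. Our sweep is their ordered resolution of backpropagators with different keys. Brunel, Mazza and Pagani [4] obtain efficiency by adding a linear factoring rule to the operational semantics. The Baur–Strassen theorem [2] transforms an entire circuit. None of these is a method in the sense of Definition 3.2. We know of no published lower bound that covers all such methods.

Pippenger [15] proves a logarithmic separation of pure from impure Lisp for an on-line problem on atomic symbols. Ben-Amram and Galil [3] separate pointers from addresses for incompressible data. Our problem is off-line and permits arithmetic on all data, and the gap in Theorem 5.1 is linear. Bounding the communication of real numbers by dimension goes back to Abelson [1]. Summing the information that crosses many cuts is in the spirit of Pătraşcu and Demaine [14], and the proof of Theorem 7.1 is a cut-and-paste argument of the kind used in communication complexity. Lemmas 4.1 and 4.2 make these ideas apply across the exponential unfolding of a shared computation.

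Recognising equal subexpressions by hashing goes back to Ershov [5]. Gulwani and Necula [6] recognise them by evaluation at random points. Our fingerprints are those of Karp and Rabin [8], with the program's input in the role of the random seed.

The counting argument for switching networks is Shannon's [18]. Circuits whose linear maps may depend on the permutation to be realised are studied by Pudlák, Rödl and Sgall [16]. Proposition 7.3 adapts Strassen's degree method [20] to such networks, by treating edge weights and transported values as separate groups of variables.

We leave open the factor $\log\log n$ between Theorems 6.1 and 7.2. We also leave open the optimal worst-case overhead of everywhere correct methods that have a total sign test and may make many passes.

## References

1. H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.
2. W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.* 22, 1983.
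3. A. M. Ben-Amram and Z. Galil. On pointers versus addresses. *J. ACM* 39, 1992.
4. A. Brunel, D. Mazza and M. Pagani. Backpropagation in the simply typed lambda-calculus with linear negation. POPL 2020.
5. A. P. Ershov. On programming of arithmetic operations. *Comm. ACM* 1, 1958.
6. S. Gulwani and G. C. Necula. Global value numbering using random interpretation. POPL 2004.
7. M. Huot, A. K. Lew, V. K. Mansinghka and S. Staton. ωPAP spaces: reasoning denotationally about higher-order, recursive probabilistic and differentiable programs. LICS 2023.
8. R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM J. Res. Dev.* 31, 1987.
9. F. Krawiec, S. Peyton Jones, N. Krishnaswami, T. Ellis, R. A. Eisenberg and A. Fitzgibbon. Provably correct, asymptotically efficient, higher-order reverse-mode automatic differentiation. POPL 2022.
10. W. Lee, H. Yu, X. Rival and H. Yang. On correctness of automatic differentiation for non-differentiable functions. NeurIPS 2020.
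11. F. Lucatelli Nunes and M. Vákár. Automatic differentiation for ML-family languages: correctness via logical relations. *Math. Structures Comput. Sci.*, 2024. arXiv:2210.07724.
12. D. Mazza and M. Pagani. Automatic differentiation in PCF. POPL 2021.
13. A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.* 24, 1987.
14. M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* 35, 2006.
15. N. Pippenger. Pure versus impure Lisp. *ACM TOPLAS* 19, 1997.
16. P. Pudlák, V. Rödl and J. Sgall. Boolean circuits, tensor ranks, and communication complexity. *SIAM J. Comput.* 26, 1997.
17. W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.
18. C. E. Shannon. Memory requirements in a telephone exchange. *Bell System Tech. J.* 29, 1950.
19. T. J. Smeding and M. Vákár. Parallel dual-numbers reverse AD. *J. Funct. Programming*, 2025. arXiv:2207.03418. Extended version of their POPL 2023 paper.
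20. V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* 20, 1973.
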